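\documentclass[11pt,a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\DeclareMathOperator{\arccot}{arccot}

\begin{document}
\title{Unit Memory Channels with Delayed Feedback:\\
Critical Delays and a Worst-Case $1/d$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite alphabet channels whose state is the previous output have a single
letter expression for feedback capacity. We study these channels when the
feedback arrives with delay $d$. First, suppose the single letter optimizer is
unique, has an irreducible output chain, and uses linearly independent channel
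rows in each state. We show that the expression is still the capacity at delay
$d$ if and only if a finite linear system has a nonnegative solution. Capacity
is therefore constant up to a critical delay and strictly smaller beyond it.
Second, we find the critical delay in closed form for the Binary State
Symmetric Channel with transmission cost and parameters
$\alpha,\beta\in(0,1)$, $\alpha+\beta>1$. Every positive integer occurs as the
cost level varies. Third, among channels without cost whose transition
probabilities are at least a fixed $\epsilon\le1/33$, the largest gain of
delay-$d$ feedback over no feedback has exact order $1/d$. The lower bound
uses, for each $d$, a channel on $16$ letters in which, for given inputs,
outputs two or more steps apart are independent. Fast mixing of the channel
thus gives no uniform exponential bound on the value of old feedback.
\end{abstract}

\section{Introduction}
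The capacity of a discrete memoryless channel is given by Shannon's formula
$\max_{\PP_A}I(A;B)$ \cite{shannon48}. Feedback does not change this value
\cite{shannon56}, so its delay is irrelevant to capacity.

For channels with memory, capacity is usually described by a limit of
optimization problems of growing dimension \cite{gallager,tatikonda}. An
exception is the class of channels with Unit Memory on the Channel Output
(UMCO), also called POST channels, defined by
\begin{equation}\label{umco}
\PP(B_i=b_i\,|\,A^i=a^i,B^{i-1}=b^{i-1})=W(b_i|a_i,b_{i-1}).
\end{equation}
Under connectivity conditions, their feedback capacity is
\begin{equation}\label{intro_sl}
C^{FB}=\max_{\pi(a_i|b_{i-1})}I(A_i;B_i|B_{i-1}),
\end{equation}
evaluated in the stationary regime \cite{chen,kct,nost}. Kourtellaris,
Charalambous and Tzortzis \cite{kct} studied this expression with and without
transmission cost, and asked when it can be attained without feedback.

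The optimizer in \eqref{intro_sl} reads the latest output and nothing else. If
feedback takes $d\ge2$ steps to arrive, that output is unavailable to the
encoder. Let $C_d$ denote the resulting capacity, so that
$C_1\ge C_2\ge\dots\ge C_\infty$, where $C_\infty$ is the capacity without
feedback. Our objective is to answer two questions. For which delays is
\eqref{intro_sl} still the capacity? How much can feedback of delay $d$ be
worth?

If feedback served only to estimate the channel state, one would expect that
any extra delay loses capacity whenever feedback is useful and the state is
noisy. One would also expect $C_d-C_\infty$ to decay as fast as the channel
forgets its state. We show that both expectations are false.

\subsection{Main Results and Methodology}
First, under the uniqueness, irreducibility and rank conditions of
Assumptions~\ref{ass}, we show that $C_d=C^{FB}$ if and only if the system
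\begin{equation*}
p_s(\emptyset)=1,\qquad \sum_a p_s(aw)W(b|a,s)=Q(b|s)\,p_b(w)
\end{equation*}
has a nonnegative solution for input words of length at most $d$
(Theorem~\ref{thm_main}). Here $Q$ is the optimal output transition matrix,
and the sum is over the inputs that the optimizer uses in state $s$. A
transmission cost constraint is allowed. The encoder uses the delayed outputs
to control the \emph{receiver's} conditional distribution of the next $d$
inputs. The receiver then sees the same statistics as if feedback were
instantaneous.

Second, we solve this system for the Binary State Symmetric Channel (BSSC) of
\cite{kct}, with $\alpha,\beta\in(0,1)$, $\alpha+\beta>1$ and cost level
$\kappa>0$ (Theorem~\ref{thm_bssc}). Below an explicit level $\kappa_c$, the
single letter formula is the capacity exactly when
\begin{equation*}
d\le\frac{\arccot\big((\lambda-2\kappa)/\omega\big)}{\arccot(\lambda/\omega)},
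\end{equation*}
where $\lambda$ and $\omega$ are explicit functions of $\alpha,\beta,\kappa$.
For instance, if $(\alpha,\beta,\kappa)=(0.95,0.8,0.4)$, then
$C_1=\dots=C_{10}>C_{11}$.

Third, for channels without cost, $0<\epsilon\le1/33$ and $d\ge2$, we prove
\begin{equation}\label{intro_law}
\frac{2^{-41}}{d}\ \le\ \sup_{W\ge\epsilon}\,(C_d-C_\infty)\ \le\
\frac{2\log(1/\epsilon)}{\epsilon\,d}
\end{equation}
(Theorem~\ref{thm_law}). The main contribution here is the lower bound. The
channel that gives it depends on $d$ through one real parameter, while its
alphabets stay fixed. It makes the encoder pay for changing one component of
its input, which the receiver observes only faintly. The receiver's knowledge
of that component builds up over about $d$ steps, and old feedback lets the
encoder cancel this knowledge cheaply.

\subsection{Relation to the Literature}
The feedback capacity of UMCO channels was derived by Chen and Berger
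\cite{chen}, and extended by Shemuel, Sabag and Permuter \cite{nost}.
Permuter, Asnani and Weissman \cite{post} proved that feedback does not
increase the capacity of the unconstrained BSSC. They inverted the block
channel recursively and checked that the resulting input is nonnegative. Our
linear system is their recursion written for general alphabets. Zhang, Chen
and Wang \cite{zcw} showed that feedback does not increase the capacity of
approximately memoryless surjective POST channels. These works and
\cite{kct} compare $d=1$ with $d=\infty$. Theorem~\ref{thm_main} shows that
each finite stage of the recursion decides a capacity question of its own.

Delayed feedback was treated by Viswanathan \cite{viswanathan} for a Markov
state that is known at the receiver and unaffected by the input. There the
delay enters through the $d$-step transition matrix of the state, so the gain
decays exponentially for an ergodic chain. For states that depend on the
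input, Yang, Kav\v{c}i\'c and Tatikonda \cite{ykt} proposed $C_d$ as an upper
bound on $C_\infty$. Huleihel, Sabag, Permuter and Kostina \cite{hspk} reduced
delayed feedback to instantaneous feedback on a larger state space, derived
computable bounds, and solved the trapdoor channel with delay two. To our
knowledge, neither the critical delay nor the worst-case order of
$C_d-C_\infty$ appears in this literature.

Section~\ref{sec_form} gives the formulation. Section~\ref{sec_cond} derives
the necessary and sufficient condition, and Section~\ref{sec_bssc} applies it
to the BSSC. Section~\ref{sec_law} treats \eqref{intro_law}, and
Section~\ref{sec_con} concludes. Two proofs are placed in the appendices.

\section{Formulation \& Preliminary Results}\label{sec_form}
\subsection{Notation and Definitions}
The input alphabet $\A$ and output alphabet $\B$ are finite, and logarithms
are natural. We write $B^i=(B_1,\dots,B_i)$ and $\bar x=1-x$. The binary
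entropy function is $h$. The divergence from the uniform law of a $\pm1$
valued variable with mean $x$ is
\begin{equation}\label{psi}
\psi(x)=\log2-h\Big(\frac{1+x}2\Big),\qquad \frac{x^2}2\le\psi(x)\le x^2 .
\end{equation}

The channel is \eqref{umco}. It is called \emph{positive} if all entries of
$W$ are positive. As in \cite{kct}, the initial state $B_0=b_0$ is known to
the encoder and the decoder. All results hold for every $b_0$. Sending $a$ in
state $s$ costs $\gamma(a,s)\in[0,\infty)$.

\begin{definition}(Strategies and capacity with delay $d$)\\
A strategy of length $n$ and delay $d\in\{1,2,\dots,\infty\}$ is a list of
maps $A_i=f_i(B^{i-d})$, $i=1,\dots,n$, where $f_i$ is constant for $i\le d$.
A code consists of one strategy for each of its equiprobable messages, and a
decoder acting on $B^n$. A rate $R$ is achievable at cost $\kappa$ if there is
a sequence of codes with vanishing average error probability, whose rates have
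lower limit at least $R$, and for which
\begin{equation*}
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E\,\gamma(A_i,B_{i-1})\le\kappa .
\end{equation*}
The supremum of these rates is $C_d(\kappa)$, with $\sup\emptyset=-\infty$.
Without a cost constraint we write $C_d$.
\end{definition}

By a diagonal argument, the supremum is itself achievable when it is finite.

\subsection{Coding with Random Strategies}
Let $F$ be a random strategy, chosen independently of the channel noise. Any
randomized encoder can be written in this way, by drawing its randomness in
advance. Since $A_i$ is a function of $(F,B^{i-1})$,
\begin{equation}\label{dirinf}
I(F;B^n)=H(B^n)-\sum_{i=1}^nH(B_i|A_i,B_{i-1}).
\end{equation}
We write $I_s$ for mutual information computed with initial state $s$. The
next lemma collects standard consequences of viewing the strategy as the
channel input \cite{tatikonda}.

\begin{lemma}(Coding bounds)\label{lem_code}
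\begin{itemize}
\item[(a)] If a sequence of codes achieves $R$, and $F_n$ is the strategy of
the transmitted message, then $\liminf_n I(F_n;B^n)/n\ge R$.
\item[(b)] Let $F_n$ be random strategies of length $n$ and delay $d$. Suppose
that, in probability,
$\frac1n\log\frac{\PP(B^n|F_n)}{\PP(B^n)}\to R$ and
$\frac1n\sum_i\gamma(A_i,B_{i-1})\to\kappa'\le\kappa$. Then
$C_d(\kappa)\ge R$.
\item[(c)] If the channel is positive and $F$ has length $n$ and delay $d$,
then $C_d\ge\min_sI_s(F;B^n)/n$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) This is Fano's inequality.

(b) Draw the strategies of the messages independently from the law of $F_n$.
By Shannon's random coding bound \cite{shannon57}, the mean error probability
vanishes at every rate below $R$. The cost is bounded, so the expected
positive part of (average cost $-\,\kappa$) also vanishes. Choose codes for
which the sum of these two quantities vanishes.

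(c) Use independent copies of $F$ in consecutive blocks. The initial state,
strategy and output of successive blocks form a finite Markov chain with one
recurrent class. Each copy is independent of the past, and the initial state
of each block is a past output. Hence the information density is a sum of one
term per block, whose mean given initial state $s$ is $I_s(F;B^n)$. The
ergodic theorem and (b) give the claim.
\end{proof}

\subsection{The Single Letter Expression}
For a law $T$ on $\B\times\A$, let $(S,A,B)$ have law $T(s,a)W(b|a,s)$, and
put $I(T)=I(A;B|S)$. Call $T$ \emph{feasible} if $S$ and $B$ have the same law
and $\E\gamma(A,S)\le\kappa$. We assume that a feasible law exists, and define
\begin{equation}\label{sl}
C^{FB}(\kappa)=\max_{T\ \mathrm{feasible}}I(T).
\end{equation}

\section{Necessary and Sufficient Conditions for Single Letter Capacity with
Delay}\label{sec_cond}
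In this section we determine the delays at which \eqref{sl} is the capacity.
We first describe the inputs without feedback that imitate the optimal
feedback input for finitely many steps. We then use delayed feedback to
continue the imitation indefinitely.

\begin{assumptions}(Nondegenerate optimizer)\label{ass}
\begin{itemize}
\item[(i)] The maximizer $T^*(s,a)=T^*(s)\pi(a|s)$ in \eqref{sl} is unique.
\item[(ii)] $T^*(s)>0$ for all $s$, and $Q(b|s)=\sum_a\pi(a|s)W(b|a,s)$ is
irreducible.
\item[(iii)] For each $s$, the vectors $W(\cdot|a,s)$ with
$a\in\A_s=\{a:\pi(a|s)>0\}$ are linearly independent.
\end{itemize}
\end{assumptions}

\begin{remark}(When the assumptions hold)\label{rem_ass}\\
(a) They hold for every positive channel whose matrices
$W_s=(W(b|a,s))_{a,b}$ have linearly independent rows. Only (i) needs proof.
The term $H(B|A,S)$ is linear in $T$, and $H(B|S)$ is concave. At the midpoint
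of two maximizers concavity holds with equality, so they have the same $Q$.
They therefore have the same stationary law and, by independence of the rows,
the same $\pi$.

(b) For a positive channel without cost constraint, (i) alone suffices.
Condition (ii) follows from positivity. A linear dependence in (iii) would
give a two-sided perturbation of $T^*$ that preserves the law of $(S,B)$. The
objective is affine along it, which contradicts (i).
\end{remark}

\subsection{Inputs without Feedback on a Finite Horizon}
Consider unknowns $p_s(w)$, indexed by states $s$ and input words $w$ of
length $|w|\le d$, subject to
\begin{equation}\label{system}
\begin{aligned}
&p_s(\emptyset)=1,\qquad p_s(aw)=0\ \text{ for } a\notin\A_s,\\
&\sum_{a}p_s(aw)W(b|a,s)=Q(b|s)\,p_b(w),\qquad s,b\in\B,\ |w|<d .
\end{aligned}
\end{equation}
By (iii), this system has at most one solution.

Suppose a word drawn from a law $P$ on $\A^k$ is sent without feedback from
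state $s$. Let $PW_s^k$ be the law of the output. Let $Q_s^k$ be the law of
$k$ steps of the chain $Q$ started from $s$. Call $P$
\emph{$(s,k)$-admissible} if $PW_s^k=Q_s^k$ and, almost surely,
$A_i\in\A_{B_{i-1}}$ for $i=1,\dots,k$.

\begin{lemma}\label{lem_adm}
Let Assumptions~\ref{ass} hold and $d<\infty$. System \eqref{system} has a
nonnegative solution if and only if an $(s,d)$-admissible law exists for every
$s$. In that case, for $k\le d$, the restriction of $p_s$ to $\A^k$ is the
only $(s,k)$-admissible law, and
\begin{equation}\label{consistent}
\sum_ap_s(wa)=p_s(w),\qquad|w|<d .
\end{equation}
\end{lemma}
\begin{proof}
Condition on $B_1=b$. This shows that $P$ is $(s,k)$-admissible if and only if
its first letter lies in $\A_s$ and, whenever $Q(b|s)>0$,
\begin{equation}\label{firststep}
\sum_aP(aw)W(b|a,s)=Q(b|s)P^b(w),\qquad w\in\A^{k-1},
\end{equation}
for some $(b,k-1)$-admissible law $P^b$. If $Q(b|s)=0$, the left side vanishes
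automatically, because $W(b|a,s)=0$ for $a\in\A_s$.

By (iii), the laws $P^b$ determine $P$. Admissible laws are therefore unique,
by induction on $k$. Also, the marginal of an admissible law on an initial
segment is admissible. Hence, if admissible laws of length $d$ exist for all
$s$, then they and their marginals solve \eqref{system} and satisfy
\eqref{consistent}.

Conversely, take a nonnegative solution. Summing \eqref{system} over $b$ and
$w\in\A^{k-1}$ shows inductively that $p_s$ has mass one on $\A^k$. It is then
admissible, by \eqref{firststep} and induction.
\end{proof}

\subsection{The Critical Delay}
\begin{theorem}(Necessary and sufficient condition for
$C_d(\kappa)=C^{FB}(\kappa)$)\label{thm_main}\\
Suppose Assumptions~\ref{ass} hold, and let $1\le d\le\infty$. Then
$C_d(\kappa)\le C^{FB}(\kappa)$, with equality if and only if \eqref{system}
has a nonnegative solution. In that case, for finite $d$, capacity is achieved
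by drawing $A^d$ from $p_{b_0}$ and then using the time-invariant input
distribution
\begin{equation}\label{policy}
\PP(a_{i+d}\,|\,a^{i+d-1},b^{i})
=\frac{p_{b_i}(a_{i+1}\cdots a_{i+d})}{p_{b_i}(a_{i+1}\cdots a_{i+d-1})},
\qquad i\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $d$ be finite and use \eqref{policy}, defined
arbitrarily where the denominator vanishes. This is a random strategy $F$ of
delay $d$. We claim that, for all $i\ge0$,
\begin{equation}\label{invariant}
\PP\big((A_{i+1},\dots,A_{i+d})=w\,\big|\,B^i\big)=p_{B_i}(w),\qquad w\in\A^d.
\end{equation}
This holds for $i=0$. If it holds for $i$, then \eqref{system} gives, for
$w\in\A^{d-1}$,
\begin{equation*}
\PP\big(B_{i+1}=b,\ (A_{i+2},\dots,A_{i+d})=w\,\big|\,B^i\big)
=Q(b|B_i)\,p_b(w).
\end{equation*}
So, given $B^{i+1}$, these $d-1$ inputs have law $p_{B_{i+1}}$. Appending a
letter by \eqref{policy} proves \eqref{invariant} for $i+1$.

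The same display shows that the output is a Markov chain with matrix $Q$, and
\eqref{invariant} shows that $A_{i+1}\in\A_{B_i}$ almost surely. For
$d=\infty$, drawing $A^n$ from $p_{b_0}$ gives these two properties directly,
by Lemma~\ref{lem_adm}.

Let $N_n(s,a,b)$ be the empirical law of $(B_{i-1},A_i,B_i)$, $i\le n$. The
law of large numbers for martingales and the ergodic theorem for $Q$ give,
almost surely,
\begin{equation*}
N_n(s,a,b)-N_n(s,a)W(b|a,s)\to0,\qquad\sum_aN_n(s,a,b)\to T^*(s)Q(b|s).
\end{equation*}
Since $N_n(s,\cdot)$ is supported on $\A_s$, condition (iii) forces
$N_n(s,a)\to T^*(s,a)$. Therefore
\begin{equation*}
\frac1n\log\frac{\PP(B^n|F)}{\PP(B^n)}
=\frac1n\sum_{i=1}^n\log\frac{W(B_i|A_i,B_{i-1})}{Q(B_i|B_{i-1})}\to I(T^*),
\end{equation*}
and the average cost converges to that of $T^*$. Lemma~\ref{lem_code}(b) gives
$C_d(\kappa)\ge C^{FB}(\kappa)$.

\emph{Upper bound.} Take a sequence of codes that meets the cost constraint.
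Let $T_n$ be the average over $i\le n$ of the laws of $(B_{i-1},A_i)$, and let
$Q_n$ be the output transition matrix of $T_n$. By \eqref{dirinf},
\begin{equation}\label{decomp}
\frac1nI(F_n;B^n)=I(T_n)-\frac1nD_n,\qquad
D_n=D\big(\PP_{B^n}\,\|\,(Q_n)^n_{b_0}\big).
\end{equation}
Every limit point of $T_n$ is feasible, and $I(\cdot)$ is continuous. So
Lemma~\ref{lem_code}(a) gives $C_d(\kappa)\le C^{FB}(\kappa)$.

\emph{Necessity.} Let $d$ be finite, and suppose the codes achieve
$C^{FB}(\kappa)$. By \eqref{decomp}, (i) and (ii),
\begin{equation}\label{limits}
T_n\to T^*,\qquad Q_n\to Q,\qquad D_n=o(n).
\end{equation}
Define
\begin{equation*}
\rho(s)=\min_P\Big\{\|PW_s^d-Q_s^d\|_1
+\PP\big(A_j\notin\A_{B_{j-1}}\text{ for some }j\le d\big)\Big\},
\end{equation*}
where $A^d\sim P$ is sent without feedback from state $s$. The minimum is
attained. It is zero exactly when an $(s,d)$-admissible law exists.

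For $0\le i\le n-d$, let $P_i$ be the conditional law of
$(A_{i+1},\dots,A_{i+d})$ given $B^i$. These inputs are functions of the
message and $B^i$. Hence, given $B^i$, they are sent without feedback, and the
next $d$ outputs have law $P_iW^d_{B_i}$. Each time instant belongs to at most
$d$ of these windows, so the chain rule gives
\begin{equation*}
\sum_{i=0}^{n-d}\E\,D\big(P_iW^d_{B_i}\,\|\,(Q_n)^d_{B_i}\big)\le dD_n=o(n).
\end{equation*}
By the Pinsker and Cauchy--Schwarz inequalities and $Q_n\to Q$, it follows
that $\sum_i\E\|P_iW^d_{B_i}-Q^d_{B_i}\|_1=o(n)$.

The expected number of windows that contain a time $j$ with
$A_j\notin\A_{B_{j-1}}$ is at most $dn\,T_n\{(s,a):a\notin\A_s\}$. This is
$o(n)$ by \eqref{limits}. Thus $\sum_i\E\rho(B_i)=o(n)$, which gives
$\sum_sT^*(s)\rho(s)=0$. By (ii), $\rho$ vanishes everywhere, and
Lemma~\ref{lem_adm} gives a nonnegative solution.

Finally, equality for $d=\infty$ implies equality for every finite $d$. The
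corresponding solutions are compatible because they are unique.
\end{proof}

We call $d^*=\sup\{d:C_d(\kappa)=C^{FB}(\kappa)\}$ the \emph{critical delay}.
It is at least one, since $p_s(a)=\pi(a|s)$ solves \eqref{system} for $d=1$.

\begin{remark}(Square channels)\\
Suppose in addition that every $W_s$ is square and invertible. Put
$M_a(s,b)=Q(b|s)W_s^{-1}(b,a)$. The second line of \eqref{system} then gives
\begin{equation*}
p_s(a_1\cdots a_k)=(M_{a_1}\cdots M_{a_k}\mathbf 1)_s .
\end{equation*}
Since $\sum_aM_a=Q$, the numbers $p_s(aw)$ with $|w|$ fixed sum to
$\pi(a|s)$. So the support condition follows from nonnegativity. Hence
$d^*+1$ is the length of the shortest word for which
$M_{a_1}\cdots M_{a_k}\mathbf 1$ has a negative entry.
\end{remark}

\section{The BSSC with Transmission Cost \& Delayed Feedback}\label{sec_bssc}
The BSSC has $\A=\B=\{0,1\}$. Its output equals its input with probability
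$\alpha$ when $a_i=b_{i-1}$, and with probability $\beta$ otherwise. The cost
used in \cite{kct} is $\gamma(a,s)=\mathbf 1\{a=s\}$. We take
$\alpha,\beta\in(0,1)$ and $\Delta=\alpha+\beta-1>0$. Then
Assumptions~\ref{ass} hold, by Remark~\ref{rem_ass}(a).

In either state, an input that equals the state with probability $x$ gives
mutual information
\begin{equation}\label{phi}
\Phi(x)=h(\bar\beta+\Delta x)-xh(\alpha)-\bar xh(\beta).
\end{equation}
This function is strictly concave. Let $\nu$ be its maximizer. By Jensen's
inequality, the optimizer in \eqref{sl} has $\pi(s|s)=\min(\kappa,\nu)$ in
both states. Thus $C^{FB}(\kappa)=\Phi(\min(\kappa,\nu))$, which is the
formula of \cite[Theorem IV.2]{kct}.

\begin{theorem}(Critical delay of the BSSC)\label{thm_bssc}\\
Let $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$, and define
\begin{equation*}
\kappa_c=\frac1\Delta\left(
\frac{2\sqrt{\alpha\bar\beta}}{2\sqrt{\alpha\bar\beta}+\bar\alpha+\beta}
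-\bar\beta\right).
\end{equation*}
Then $0<\kappa_c\le\nu$, and the following hold.
\begin{itemize}
\item[(a)] Let $0<\kappa<\kappa_c$, and put
\begin{equation*}
\lambda=\bar\beta+\Delta\kappa,\qquad
\omega=\frac1\Delta\sqrt{4\alpha\bar\beta\bar\lambda^2
-(\bar\alpha+\beta)^2\lambda^2}.
\end{equation*}
Then $C_d(\kappa)=\Phi(\kappa)$ for $d\le d^*$ and $C_d(\kappa)<\Phi(\kappa)$
for $d>d^*$, where
\begin{equation}\label{dstar}
d^*=\left\lfloor
\frac{\arccot\big((\lambda-2\kappa)/\omega\big)}{\arccot(\lambda/\omega)}
\right\rfloor
\end{equation}
and $\arccot$ takes values in $(0,\pi)$.
\item[(b)] Every positive integer equals $d^*$ on some open interval of cost
levels.
\item[(c)] If $\kappa\ge\kappa_c$, then $C_d(\kappa)=C^{FB}(\kappa)$ for all
$d\le\infty$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app_bssc}. \end{proof}

For $\alpha=0.95$ and $\beta=0.8$ we have $\kappa_c\approx0.408$. At cost
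levels $0.25$, $0.30$, $0.35$ and $0.40$, the critical delays are $1$, $2$,
$3$ and $10$.

\begin{remark}(Comparison with results without feedback)\\
For $\kappa\ge\nu$, part (c) is the theorem of \cite{post}. For
$\alpha=\beta$, the threshold is equivalent to Gray's condition for a binary
symmetric Markov chain to be the output of a binary symmetric channel
\cite{gray}.

Theorem IV.3 of \cite{kct} asserts that a Markov input without feedback
attains $C^{FB}(\kappa)$ under the cost constraint. Part (a) shows that this
fails for $\kappa<\kappa_c$. The argument in \cite{kct} matches the law of
$A_i$ given $B_{i-1}$, whereas the criterion in \cite[Theorem II.2]{kct}
concerns its law given all of $B^{i-1}$.
\end{remark}

\begin{remark}(Every critical delay also occurs without cost)\\
Take $\alpha=\beta=0.6$. Append an input bit $e=\pm1$ and an output bit
$z=\pm1$ with independent noise. Let $z$ have mean $\xi_1e$ when
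$a_i=b_{i-1}$ and mean $\xi_0e$ otherwise, where $0<\xi_1<\xi_0<1$. This is a
positive channel on four letters with invertible matrices.

Its optimizer uses a uniform independent $e$, together with the $x$ that
maximizes $\Phi(x)+x\psi(\xi_1)+\bar x\psi(\xi_0)$. Since $0<\Phi'<\log2$ on
$(0,\kappa_c)$, every $x$ in this interval arises for some $\xi_0,\xi_1$. The
solution of \eqref{system} is $2^{-|w|}$ times that of the BSSC at cost level
$x$. The critical delay is therefore the same.
\end{remark}

\section{The Worst-Case Value of Delayed Feedback}\label{sec_law}
We now drop the cost constraint and Assumptions~\ref{ass}, and compare $C_d$
with $C_\infty$.

The lower bound uses the following channels. An input is
$a=(x,u,v,e)\in\{\pm1\}^4$, and an output is
$b=(y,r(+1),r(-1),z)\in\{\pm1\}^4$. With primes marking the previous output,
let
\begin{equation}\label{gadget}
W(b|a,b')=\frac1{16}\,(1+\eta xy)\Big(1+\frac{u\,r(x)}2\Big)
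\Big(1+\xi ez\,\mathbf 1\{v=r'(x)\}\Big),\qquad\eta,\xi\in(0,1).
\end{equation}
The three factors have the following roles.
\begin{itemize}
\item The bit $y$ is a faint observation of $x$.
\item A noisy copy of $u$ is written in slot $x$ of $r$. The other slot holds
pure noise.
\item The bit $z$ carries information about $e$ only if $v$ equals the
previous content of slot $x$.
\end{itemize}
An encoder that has not seen $b'$ can guess that content better if it has kept
$x$ unchanged. Yet, when $u$ is uniform, $r$ tells the receiver nothing about
$x$. This device is modelled on bit commitment from noise \cite{crepeau}.

The previous output acts only through $r'$, whose law depends only on the
previous input. So, for a given input sequence, $B^{i-2}$ is independent of
$(B_i,B_{i+1},\dots)$.

\begin{theorem}(The $1/d$ law)\label{thm_law}
\begin{itemize}
\item[(a)] If all entries of $W$ are at least $\epsilon>0$, then for every
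finite $d$,
\begin{equation*}
C_d-C_\infty\le\frac{2\log(1/\epsilon)}{\epsilon\,d}.
\end{equation*}
\item[(b)] Let $2\le d<\infty$, $\eta=2^{-11}/\sqrt d$ and
$\psi(\xi)=2^{-29}$. Then all entries of the channel \eqref{gadget} are at
least $1/33$, and
\begin{equation*}
C_d-C_\infty\ \ge\ C_d-C_{256d}\ \ge\ \frac{2^{-41}}d .
\end{equation*}
For this channel we also have $C_d-C_\infty\ge\frac12(C_2-C_\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We use a quantitative form of Gallager's block argument
\cite[Section 4.6]{gallager}. We may assume $|\B|\ge2$. Let $\Gamma$ be the
maximum of $I_s(A^d;B^d)$ over states and inputs without feedback, attained at
$(s^*,P)$.

Split a code of delay $d$ into blocks of length $d$. Given the earlier
outputs, each block is sent without feedback, and so carries at most $\Gamma$
nats. By Lemma~\ref{lem_code}(a), $C_d\le\Gamma/d$.

Let $f(a^d,b^d)=\log\big(W^d_{s^*}(b^d|a^d)/PW^d_{s^*}(b^d)\big)$. Changing
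one coordinate of $b^d$ changes at most two factors of
$W^d_{s^*}(b^d|a^d)$, for every $a^d$. Hence it changes $f$ by at most
$4\log(1/\epsilon)$.

Now send the same word $A^d\sim P$ from states $s$ and $s^*$. The two output
sequences can be coupled so that they meet with probability at least
$2\epsilon$ at each step, and agree afterwards. The expected number of
disagreements is then at most $1/(2\epsilon)$.

The difference $I_s(A^d;B^d)-\E_sf$ is the mean divergence between the
posteriors of $A^d$ under $s$ and under $s^*$, so it is nonnegative. Therefore
\begin{equation*}
I_s(A^d;B^d)\ge\E_sf\ge\E_{s^*}f-\frac{2\log(1/\epsilon)}\epsilon
=\Gamma-\frac{2\log(1/\epsilon)}\epsilon .
\end{equation*}
Lemma~\ref{lem_code}(c), applied with infinite delay, completes the proof.

(b) See Appendix~\ref{app_law}.
\end{proof}

\section{Conclusions}\label{sec_con}
Under Assumptions~\ref{ass}, the single letter expression for the feedback
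capacity of a UMCO channel remains exact up to a critical delay. A linear
system determines this delay, and for the BSSC of Theorem~\ref{thm_bssc} it
has a closed form. Over channels with entries at least a fixed
$\epsilon\le1/33$, the largest gain from feedback of delay $d$ has order
$1/d$. In both achievability proofs, feedback is used to steer the receiver's
conditional distribution of the inputs, which can have a much longer memory
than the channel state.

We have not determined $C_d$ beyond the critical delay, and we have not
optimized the constants in \eqref{intro_law}. The channel in
Theorem~\ref{thm_law}(b) depends on $d$. Our results do not decide whether
$C_d-C_\infty$ can decay subexponentially for one fixed positive channel.

\appendices

\section{Proof of Theorem~\ref{thm_bssc}}\label{app_bssc}
Put $x=\min(\kappa,\nu)$ and $\lambda=\bar\beta+\Delta x$, so that
$Q(s|s)=\lambda$. Consider the inequalities
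\begin{equation}\label{interval}
\frac{2\sqrt{\alpha\bar\beta}}{\bar\alpha+\beta}\ \le\
\frac{\lambda}{\bar\lambda}\ \le\
\frac{\alpha+\bar\beta}{2\sqrt{\bar\alpha\beta}} .
\end{equation}
The ratio $\lambda/\bar\lambda$ increases with $x$, and the left inequality is
equivalent to $x\ge\kappa_c$. It fails at $x=0$, because $\alpha>\bar\beta$
and $\bar\alpha<\beta$. Hence $\kappa_c>0$.

At $x=\nu$, the equation $\Phi'(x)=0$ reads
\begin{equation*}
\log\frac\lambda{\bar\lambda}=\frac1\Delta\int_{\bar\beta}^\alpha\log t\,dt
-\frac1\Delta\int_{\bar\alpha}^\beta\log t\,dt .
\end{equation*}
By concavity, the average of $\log t$ over an interval lies between the
logarithms of the geometric and arithmetic means of its endpoints. So both
inequalities in \eqref{interval} hold at $x=\nu$. In particular,
$\kappa_c\le\nu$.

Both inputs are used in both states, since $0<x<1$. Write
\begin{equation*}
k_1=\beta\lambda,\quad k_2=\bar\beta\bar\lambda,\quad
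k_3=\alpha\bar\lambda,\quad k_4=\bar\alpha\lambda ,
\end{equation*}
and note that $k_1>k_4$ and $k_3>k_2$. Solving \eqref{system} gives, for
$a\in\{0,1\}$,
\begin{equation}\label{rec}
\begin{pmatrix}p_a(aw)\\p_{\bar a}(aw)\end{pmatrix}
=\frac1\Delta\begin{pmatrix}k_1&-k_2\\k_3&-k_4\end{pmatrix}
\begin{pmatrix}p_a(w)\\p_{\bar a}(w)\end{pmatrix}.
\end{equation}
This linear map has trace $\lambda$ and determinant
$J=(k_2k_3-k_1k_4)/\Delta^2$. It sends the ratio $t=p_{\bar a}(w)/p_a(w)$ to
\begin{equation*}
g(t)=\frac{k_3-k_4t}{k_1-k_2t}=t+\frac{q(t)}{k_1-k_2t},\qquad
q(t)=k_2t^2-(k_1+k_4)t+k_3 .
\end{equation*}
If $J>0$, then $g$ is increasing for $t<k_1/k_2$. The two inequalities in
\eqref{interval} become, respectively,
\begin{equation}\label{kineq}
k_1+k_4\ge2\sqrt{k_2k_3},\qquad k_2+k_3\ge2\sqrt{k_1k_4}.
\end{equation}
Call a word $w$ \emph{$R$-balanced} if $p_0(w)$ and $p_1(w)$ are positive and
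their ratio lies in $[1/R,R]$. The empty word is $1$-balanced.

(a) Here the first inequality in \eqref{kineq} fails. So $q>0$ everywhere, and
$4J-\lambda^2=\omega^2>0$. We show that the all-zero words decide
nonnegativity. Let $u_j=p_0(0^j)$ and $R_j=p_1(0^j)/u_j$.

Suppose that all words of length $j$ are $R_j$-balanced, as is true for $j=0$,
and that $u_{j+1}\ge0$. The latter means $R_j\le k_1/k_2$. Then, for
$t\in[1/R_j,R_j]$,
\begin{equation*}
k_1-k_2t\ge0,\qquad k_3-k_4t=q(t)+t(k_1-k_2t)>0 .
\end{equation*}
So $p_0$ and $p_1$ are nonnegative on all words of length $j+1$. If moreover
$u_{j+1}>0$, then both expressions are positive, and
\begin{equation*}
1/R_j\le t<g(t)\le g(R_j)=R_{j+1}.
\end{equation*}
In that case all words of length $j+1$ are $R_{j+1}$-balanced, and the
induction continues.

By the Cayley--Hamilton theorem,
\begin{equation*}
u_0=1,\qquad u_1=\kappa,\qquad u_{j+2}=\lambda u_{j+1}-Ju_j .
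\end{equation*}
In particular, if $u_j>0$ and $u_{j+1}=0$, then $u_{j+2}<0$. It follows that
the solution of \eqref{system} is nonnegative up to length $d$ if and only if
$u_0,\dots,u_d\ge0$. The recursion is solved by
\begin{equation*}
u_j=J^{j/2}\,\frac{\sin(\varphi-j\theta)}{\sin\varphi},\qquad
\theta=\arccot\frac\lambda\omega,\qquad
\varphi=\arccot\frac{\lambda-2\kappa}\omega .
\end{equation*}
Since $\theta,\varphi\in(0,\pi)$, the first negative term has index
$\lfloor\varphi/\theta\rfloor+1$. Theorem~\ref{thm_main} now gives
\eqref{dstar}.

(b) The ratio $\varphi/\theta$ is continuous on $(0,\kappa_c)$ and tends to
$1$ as $\kappa\downarrow0$. As $\kappa\uparrow\kappa_c$, we have $\omega\to0$
and
\begin{equation*}
2\kappa-\lambda=\frac{k_1+k_4-2k_2}\Delta\ \longrightarrow\
\frac{2\sqrt{k_2k_3}-2k_2}\Delta\bigg|_{\kappa=\kappa_c}>0 .
\end{equation*}
Hence $\varphi\to\pi$ and $\theta\to0$. The intermediate value theorem gives
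the claim.

(c) Now $\kappa_c\le x\le\nu$, so both inequalities in \eqref{kineq} hold.

Suppose first that $J>0$. The roots $t_-\le t_+$ of $q$ are real and positive,
with $t_-t_+=k_3/k_2>1$. Thus $t_+>1$ and $1/t_+<t_-$. The point $k_1/k_2$
lies to the right of the vertex of $q$, and $q(k_1/k_2)=\Delta^2J/k_2>0$.
Hence $t_+<k_1/k_2$. On $[1/t_+,t_+]$, the function $g$ is therefore
increasing and has a positive denominator. Also $g(t_+)=t_+$ and
$g(1/t_+)\ge1/t_+$. By induction, every word is $t_+$-balanced.

If $J<0$, exchange $(k_1,k_2)$ with $(k_3,k_4)$. This exchanges the two
coordinates on the left of \eqref{rec}, which does not affect balance. It
reverses the sign of $J$, and it preserves \eqref{kineq} and the pair of
inequalities $k_1>k_4$, $k_3>k_2$. So the previous argument applies.

The case $J=0$ follows by continuity. Indeed, \eqref{interval} defines an
interval of values of $\lambda$ of positive length, $J$ vanishes at only one
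$\lambda\in(0,1)$, and each $p_s(w)$ is a polynomial in $\lambda$.

In all cases the solution is nonnegative for every word, and
Theorem~\ref{thm_main} applies.\hfill$\square$

\section{Proof of Theorem~\ref{thm_law}(b)}\label{app_law}
Set
\begin{equation*}
\tau=2^{-14},\qquad\delta=\tau/256,\qquad c=\tau^2/8,\qquad L=256d .
\end{equation*}
Then $\eta^2d=\delta$, $\eta^2L=\tau$ and $\psi(\xi)=4c$. By \eqref{psi},
$\xi\le\tau$. So every entry of $W$ is at least $(1-\eta)(1-\xi)/32>1/33$.

Write $A_i=(X_i,U_i,V_i,E_i)$ and $B_i=(Y_i,R_i,Z_i)$. Let $\mathsf U$ denote
the uniform law on whichever set is being considered, and put
$\Lambda=\psi(\eta)+\psi(1/2)+3c$.

\emph{Step 1: changing $X$ costs $c$ nats.} By \eqref{dirinf} and
\eqref{gadget}, every random strategy satisfies
\begin{equation}\label{exact}
I(F;B^n)=n\psi(\eta)+n\psi(1/2)
+4c\sum_{i=1}^n\PP\big(V_i=R_{i-1}(X_i)\big)-D(\PP_{B^n}\|\mathsf U).
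\end{equation}
Suppose the delay is at least two, and let $i\ge2$. Given $(F,B^{i-2})$, both
$A_{i-1}$ and $A_i$ are fixed. The bit $R_{i-1}(X_i)$ then has mean
$U_{i-1}/2$ if $X_i=X_{i-1}$, and mean zero otherwise. Hence
\begin{equation}\label{match}
\PP\big(V_i=R_{i-1}(X_i)\big)\le\tfrac34-\tfrac14\PP(X_i\ne X_{i-1}),
\end{equation}
with equality if $V_i=U_{i-1}$. Let $N$ be the number of sign changes in
$X^n$. We obtain
\begin{equation}\label{upper}
I(F;B^n)\le n\Lambda+c-c\,\E N-D(\PP_{B^n}\|\mathsf U).
\end{equation}
In particular, $C_2\le\Lambda$.

\emph{Step 2: converse for delay $L$.} Take a strategy of delay $L$, and split
time into blocks of length $L$. For block $j$, let $P_j$ be the law of its
$Y$'s, and let $q_j$ be the probability that $X$ changes sign inside it.
Divergence from a product law is superadditive and does not increase under
marginalization. Therefore
\begin{equation}\label{blocks}
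c\,\E N+D(\PP_{B^n}\|\mathsf U)
\ge\sum_{j=1}^{\lfloor n/L\rfloor}\big(cq_j+D(P_j\|\mathsf U)\big).
\end{equation}

Let $G=(\sum Y_i)^2/L$, where the sum runs over block $j$. Given $F$ and the
outputs before the block, the $X_i$ in the block are fixed, and the $Y_i$ are
independent with means $\eta X_i$. Thus
\begin{equation*}
\E G=1-\eta^2+\frac{\eta^2}L\E\Big(\sum X_i\Big)^2\ge1-\eta^2+\tau(1-q_j).
\end{equation*}
For a standard Gaussian variable $\zeta$, we have
$e^{\theta y^2}=\E e^{\sqrt{2\theta}\,\zeta y}$. Together with
$\cosh t\le e^{t^2/2}$, this gives, for $0\le\theta\le1/4$,
\begin{equation*}
\log\E_{\mathsf U}e^{\theta G}\le\log\E e^{\theta\zeta^2}
=-\tfrac12\log(1-2\theta)\le\theta+2\theta^2 .
\end{equation*}
Take $\theta=\tau/8$, so that $\theta\tau=c$. The variational inequality
$D(P_j\|\mathsf U)\ge\theta\E G-\log\E_{\mathsf U}e^{\theta G}$ yields
\begin{equation*}
cq_j+D(P_j\|\mathsf U)\ge\theta(\tau-\eta^2)-2\theta^2\ge\frac{\tau^2}{16},
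\end{equation*}
where we used $\eta^2\le\tau/4$. By \eqref{upper}, \eqref{blocks} and
Lemma~\ref{lem_code}(a),
\begin{equation}\label{conv}
C_{L}\le\Lambda-\frac{\tau^2}{16L}=\Lambda-\frac{\tau\eta^2}{16}.
\end{equation}

\emph{Step 3: a strategy with delay $d$.} Let the $U_i$ and $E_i$ be
independent uniform bits. Put $V_1=1$ and $V_i=U_{i-1}$ for $i\ge2$. The
sequence $X$ will depend only on past $Y$'s and on separate randomness. Then
$(R^n,Z^n)$ is uniform and independent of $(X^n,Y^n)$. By \eqref{exact} and
equality in \eqref{match}, for every initial state $s$,
\begin{equation}\label{lower}
I_s(F;B^n)\ge n\Lambda-3c-c\,\E N-D(\PP_{Y^n}\|\mathsf U).
\end{equation}

Split time into blocks of length $d$, and hold $X$ at a constant value $\Xi_j$
during block $j$. Let $\Xi_1$ be uniform, and put
$m_j=\E[\Xi_j\,|\,Y^{(j-1)d}]$. Define $\Xi_{j+1}$ as follows.
\begin{itemize}
\item If $\Xi_jm_j\le0$, set $\Xi_{j+1}=\Xi_j$.
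\item If $\Xi_jm_j>0$, set $\Xi_{j+1}=-\Xi_j$ with probability
$|m_j|/(1+|m_j|)$, and $\Xi_{j+1}=\Xi_j$ otherwise.
\end{itemize}
The value $\Xi_{j+1}$ is first needed at time $jd+1$, and it uses only the
outputs $Y^{(j-1)d}$. So the strategy has delay $d$.

Given $Y^{(j-1)d}$, the sign changes with probability $|m_j|/2$, and
$\Xi_{j+1}$ is uniform. Restoring a uniform posterior in this way is in the
spirit of posterior matching \cite{shayevitz}.

Let $\mu_i=\E[X_i|Y^{i-1}]$, and let time $i$ lie in block $j+1$, where
$j\ge0$. Put $l_0=\max\{(j-1)d,0\}$. Then $X_i$ is uniform, is independent of
$Y^{l_0}$, and is a function of $(F,Y^{l_0})$. For $l>l_0$ we have
\begin{equation*}
I(X_i;Y_l|Y^{l-1})\le\log2-H(Y_l|F,Y^{l-1})=\psi(\eta).
\end{equation*}
Fewer than $2d$ indices satisfy $l_0<l<i$. By the chain rule and \eqref{psi},
\begin{equation*}
\tfrac12\E\mu_i^2\le\E\psi(\mu_i)=I(X_i;Y^{i-1})\le2d\,\psi(\eta)\le2\delta .
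\end{equation*}

Given $Y^{i-1}$, the bit $Y_i$ has mean $\eta\mu_i$. Also
$m_j=\mu_{(j-1)d+1}$. Consequently
\begin{equation*}
D(\PP_{Y^n}\|\mathsf U)=\sum_{i=1}^n\E\psi(\eta\mu_i)\le4\delta\eta^2n,
\qquad
\E N\le\frac nd\,\sup_j\frac{\E|m_j|}2\le\frac nd\sqrt\delta .
\end{equation*}
Insert these bounds in \eqref{lower}, apply Lemma~\ref{lem_code}(c), and let
$n\to\infty$. Since $1/d=\eta^2/\delta$ and
$4\delta=c/\sqrt\delta=\tau/64$, we obtain
\begin{equation}\label{ach}
C_d\ge\Lambda-\eta^2\Big(4\delta+\frac c{\sqrt\delta}\Big)
=\Lambda-\frac{\tau\eta^2}{32}.
\end{equation}

\emph{Step 4: comparison.} By \eqref{conv} and \eqref{ach},
\begin{equation*}
C_d-C_{256d}\ge\frac{\tau\eta^2}{32}=\frac{2^{-41}}d .
\end{equation*}
Finally, $C_2\le\Lambda$ and \eqref{ach} give
$C_2-C_d\le\tau\eta^2/32\le C_d-C_\infty$. This is the last claim of the
theorem.\hfill$\square$

\end{document}
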